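# An Exact Spectral Law for the LoRA Rank Threshold, with Consequences for Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must a LoRA adapter be before its training objective has no spurious local minima? Restricted-isometry theory answers in terms of a condition number $\kappa$, and asks for rank of order $\kappa^2r_\star$ when the best update has rank $r_\star$. This is often uninformative. One heavily repeated example makes $\kappa$ arbitrarily large, and a small dataset makes it infinite. We determine the rank threshold as a function of the whole Hessian spectrum and of the singular values of the optimal update and its gradient. Our criterion is sufficient for nonlinear models and for several adapters trained jointly. Whenever it fails, a cross-entropy problem with the same parameters, up to arbitrarily small slack, has a spurious local minimum. It follows that $m$ Hessian outliers of any size cost $m$ additional ranks, and that a $1/i$ spectrum needs rank $r_\star+\Theta(\kappa^{2/3})$. For convex losses we obtain a sharp threshold that uses only the Hessian trace and needs no strong convexity. We deduce that randomly chosen examples, in a number independent of the layer dimensions, suffice for a benign landscape.

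## 1 Introduction

Low-Rank Adaptation (LoRA) fine-tunes a frozen matrix $W_0\in\mathbb R^{n_1\times n_2}$ through an update $M=UV^\top$ whose factors have $r$ columns (Hu et al., 2022). Even when $r$ is at least the rank $r_\star$ of the best update $M_\star$, the factorization can create local minima that are not global. Choosing the rank therefore requires knowing which properties of the data produce such minima.

B. Zhang et al. (2026) approach this question through the LoRA-RIP constant $\delta=(\kappa-1)/(\kappa+1)$. Here $\kappa=\beta/\alpha$ is the ratio of the largest to the smallest curvature of the loss in low-rank directions. They show that $r>(\kappa-1)^2r_\star$ excludes spurious minima, derive selection principles that aim to lower $\delta$, and leave necessary conditions open. The best condition in terms of $\kappa$ alone is $r>(\kappa-1)^2r_\star/4$ (McRae and Zhang, 2026), so a better constant cannot take this approach much further.

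The difficulty lies in $\kappa$ itself. Its numerator is set by a single direction, whereas neural-network Hessians have a few large outliers and a decaying spectrum (Ghorbani et al., 2019; Papyan, 2020; Xie et al., 2022). Its denominator is zero for a linearized model with $N$ examples and $K$ classes whenever $(K-1)N<(r+r_\star)\max(n_1,n_2)$.

We replace $\kappa$ by the spectrum and solve the resulting problem exactly. The starting point is that one steep direction cannot sustain a spurious minimum. Each of the $r$ components of the adapter can turn toward each component that it is missing, and all of these moves must be blocked at once.

Write $\beta_1\ge\beta_2\ge\cdots$ for the Hessian eigenvalues and $\lambda$ for the weight decay. Let $\gamma_j$ be the distance from $\lambda$ to the $j$-th singular value of the loss gradient at $M_\star$. Our criterion specializes as follows.

| Information about the Hessian | Rank threshold |
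|---|---|
| Condition number $\kappa$ only | $r>(\kappa-1)^2r_\star/4$ (known) |
| Full spectrum, $r_\star=1$ | $\sum_{i\le r}(\alpha/\beta_i)^2>(1-\alpha/\beta)^2/4$ |
| $m$ outliers above a bulk with condition number $\bar\kappa$ | $r=\Theta(m+\bar\kappa^2r_\star)$, with exact constants |
| $\beta_i=\alpha(1+\kappa i^{-\theta})$, $\theta>1/2$ | $r-r_\star=\Theta(\kappa^{2/(1+2\theta)})$ |
| Convex loss, trace at most $T$ | $\sum_{j\le r+1}\sqrt{\gamma_j}>\sqrt{T\,\sigma_1(M_\star)}$ |

**Main Contributions:**

- We characterize, by a finite system of scalar inequalities, the spectra and targets for which LoRA can have spurious local minima (Theorems 4.3 and 4.4). The counterexamples are binary cross-entropy problems with affine logits.
- We obtain guarantees where the LoRA-RIP condition fails. These cover every linearized cross-entropy problem (Corollary 5.2) and nonlinear models with small negative curvature (Theorem 5.4).
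- We determine the rank cost of duplicated examples (Corollary 5.1) and give a dimension-free guarantee for random data selection (Corollary 5.3).

## 2 Related Work

**LoRA theory.** Jang et al. (2024) show that rank of order $\sqrt{KN}$ suffices for a linearized model after a generic perturbation of the objective. Park (2026) and Nguyen-Chi et al. (2026) revisit this dimension count. Kim et al. (2025) and B. Zhang et al. (2026) treat nonlinear models under restricted strong convexity. From the latter we take the formulation along segments and the split of the Hessian into Gauss–Newton and residual parts.

**Low-rank optimization.** The sharp condition-number threshold for the factorization of Burer and Monteiro (2003) is due to R. Y. Zhang (2025). Ouyang et al. (2025) and McRae and Zhang (2026) obtain sharp results with nuclear-norm regularization. These are the closest results to ours, and they correspond to a flat spectral bound. Our reduction from matrices to permutations follows the idea of Ouyang et al. and the classical argument of Hoffman and Wielandt (1953).

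Our second-order lemma refines two known estimates. One bounds the gradient using the top curvature (Ha et al., 2020). The other counts the negative eigenvalues of a dual certificate (Boumal et al., 2020). McRae (2025, 2026) weakens upper isometry for least squares in a different way, by requiring it only in directions tied to the ground truth. Gaps in the gradient spectrum also govern the local convergence of low-rank methods (Garber, 2021).

**Data selection.** B. Zhang et al. (2026) argue that duplication and softmax saturation worsen the LoRA-RIP certificate. Section 5 examines their effect on the threshold itself.

## 3 Preliminaries

**The LoRA objective.** Let $L:\mathbb R^{n_1\times n_2}\to\mathbb R$ be twice continuously differentiable. The main example is a weighted cross-entropy
$$L(M)=\sum_x\nu_x\ell_x(M),\qquad \ell_x(M)=-\log\operatorname{softmax}(z_x(M))_{y_x},\qquad \nu_x\ge0 .$$
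The model is *linearized* if the logits $z_x(M)\in\mathbb R^K$ are affine in $M$. For $\lambda>0$ and $\mu\ge0$, set
$$h(U,V)=L(UV^\top)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big)+\frac\mu4\|U^\top U-V^\top V\|_F^2 .$$
Standard LoRA is the case $\mu=0$. All our results hold for every $\mu\ge0$.

A second-order stationary point (SOSP) has zero gradient and positive semidefinite Hessian. Every local minimum is an SOSP, and it is *spurious* if it is not global. We assume $2r\le n:=\min(n_1,n_2)$ throughout.

**The target.** Let $F(M)=L(M)+\lambda\|M\|_*$. Then $h(U,V)\ge F(UV^\top)$, with equality when $U^\top U=V^\top V$.

**Assumption 3.1.** $F$ has a global minimizer $M_\star$ of rank $r_\star\le r$.

For $j\le n$, define the singular values and the *gaps* of the target by
$$t_j=\sigma_j(M_\star),\qquad \gamma_j=\lambda-\sigma_j(\nabla L(M_\star)).$$
Since $-\nabla L(M_\star)\in\lambda\,\partial\|M_\star\|_*$, we have $0=\gamma_1=\dots=\gamma_{r_\star}\le\gamma_{r_\star+1}\le\dots\le\gamma_n\le\lambda$. In particular $t_j\gamma_j=0$.

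## 4 Hessian Spectra and Exact Rank Thresholds

### 4.1 Definition of the Spectral Criterion

Fix $0\le\alpha<\beta\le\infty$ and a sequence $\beta\ge\beta_1\ge\beta_2\ge\dots\ge\alpha$. We use the convention $1/\infty=0$.

**Assumption 4.1 (for a candidate update $M$).**

(a) At every $M'$ on the segment from $M_\star$ to $M$, and for every $H$ of rank at most $r+r_\star$,
$$\alpha\|H\|_F^2\le\nabla^2L(M')[H,H]\le\beta\|H\|_F^2 .$$

(b) Every $i$-dimensional linear space of matrices of rank at most $2r_\star$ contains some $H\neq0$ with $\nabla^2L(M)[H,H]\le\beta_i\|H\|_F^2$.

Part (a) is the LoRA-RIP assumption, except that $\alpha=0$ and $\beta=\infty$ are allowed. Every convex loss satisfies it with these values. Part (b) holds if $\beta_i$ bounds the $i$-th largest eigenvalue of $\nabla^2L(M)$. It also holds with $\beta_i\equiv\beta$, so it adds no restriction to (a).

Call a finite list of numbers *dominated* if its $i$-th largest entry is at most $\beta_i$ for every $i$.

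**Definition 4.2 (Trap).** A trap consists of a nonempty set $A\subseteq[r_\star]$, the set $J=[r+|A|]\setminus A$, numbers $g_a\ge0$ for $a\in A$ that are not all zero, and numbers $\sigma_j>0$ for $j\in J$, such that
$$\text{the list }(g_a/\sigma_j)_{a\in A,\,j\in J}\text{ is dominated,}\tag{T1}$$
$$\sum_{a\in A}(g_a-\alpha t_a)\Big(t_a-\frac{g_a}\beta\Big)\ \ge\ \sum_{j\in J}\big(\gamma_j+\alpha(\sigma_j-t_j)\big)\Big(\sigma_j-t_j+\frac{\gamma_j}\beta\Big).\tag{T2}$$

A trap describes a diagonal adapter with singular values $\sigma_j$ that misses the target components in $A$. On missing component $a$, the gradient exceeds the weight decay by $g_a$. Condition (T1) says that the spectrum can block every rotation toward a missing component. Condition (T2) says that the gradients at the adapter and at the target are compatible with part (a).

### 4.2 Main Landscape Results

The proof of sufficiency has two steps. Second-order stationarity bounds the Hessian from below by a diagonal form with entries $g_a/\sigma_j$, which gives (T1). Part (a) gives an inequality that is linear in a doubly stochastic matrix of overlaps between singular vectors. Passing to permutation matrices turns it into (T2).

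**Theorem 4.3 (Sufficiency).** *Suppose Assumption 3.1 holds and no trap exists. Then every SOSP of $h$ whose product satisfies Assumption 4.1 is a global minimizer. If $\alpha>0$, its product equals $M_\star$.*

**Theorem 4.4 (Necessity).** *Fix any $\lambda,(t_j),(\gamma_j),\alpha,\beta,(\beta_i)$ of the form above for which a trap exists, and let $\varepsilon>0$. There is a weighted binary cross-entropy loss with affine logits such that:*

1. *Assumption 3.1 holds with singular values $(t_j)$ and gaps $(\gamma_j)$.*
2. *The objective $h$ has a spurious local minimum whose product satisfies Assumption 4.1 with constants $\alpha$, $\beta+\varepsilon$ and $(\beta_i+\varepsilon)$. The numbers $\beta_i+\varepsilon$ bound the ordinary Hessian eigenvalues of $L$ there.*

The weights can be normalized to sum to one. This multiplies $\lambda$, the gaps and the curvatures by a common factor, which does not affect the existence of a trap.

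The criterion also decouples across layers.

**Corollary 4.5 (Several adapters).** *Let $L$ depend on several adapted matrices, each with its own rank and regularizer. Suppose the joint nuclear-norm problem has a global minimizer within the rank budgets. At an SOSP, assume part (a) for tuples of directions that obey the rank bound in each layer, and part (b) for each diagonal Hessian block. If no layer admits a trap, the SOSP is a global minimizer.*

### 4.3 Explicit Thresholds

Let $r_\star\ge1$. We first suppose that $\alpha>0$ and that nothing is known about the target except its rank. Define
$$\Phi=\sup\Big\{\frac{\|g\|_2}{\|\sigma\|_2}:\ 1\le q\le r_\star,\ \ g\in\mathbb R^q_{\ge0},\ \ \sigma\in\mathbb R_{>0}^{\,r-r_\star+q},\ \ (g_a/\sigma_j)\text{ dominated}\Big\}.$$

**Corollary 4.6 (Thresholds from the spectrum alone).** *Let $\alpha>0$. If $(1-\alpha/\beta)\Phi<2\alpha$, no target admits a trap. If $(1-\alpha/\beta)\Phi>2\alpha$, some target does. The first inequality takes the following forms.*

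1. *If $\beta_i\equiv\beta<\infty$, it reads $r>(\beta/\alpha-1)^2r_\star/4$.*
2. *If $r_\star=1$, it reads $\sum_{i\le r}(\alpha/\beta_i)^2>(1-\alpha/\beta)^2/4$.*
3. *If $\beta=\beta_1=\dots=\beta_m=\infty$ and $\beta_i=\bar\kappa\alpha$ for $i>m$, it reads*
$$r>r_\star+\max_{1\le q\le r_\star}\Big\{\Big\lfloor\frac mq\Big\rfloor+q\Big(\frac{\bar\kappa^2}4-1\Big)\Big\}.\tag{1}$$
4. *Let $\beta_i=\alpha(1+\kappa i^{-\theta})$ and $\beta=\beta_1$, with $\kappa\ge1$ and $\theta>1/2$. It holds if $(r-r_\star+1)^{1+2\theta}>6\cdot4^\theta\zeta(2\theta)\kappa^2$, and is strictly reversed if $(r-r_\star+1)^{1+2\theta}<\kappa^2/16$.*

For example, take $r_\star=1$ and $\beta_i=\alpha(1+1000/i)$. The condition-number criterion requires $r>250{,}000$, while item 2 holds at $r=100$.

We next discard strong convexity and use the gaps instead.

**Corollary 4.7 (Trace threshold).** *Let $L$ be convex and let Assumption 3.1 hold. Every SOSP with $\operatorname{tr}\nabla^2L(UV^\top)\le T$ is a global minimizer if*
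$$\sum_{j=1}^{r+1}\sqrt{\gamma_j}>\sqrt{T\,t_1}.\tag{2}$$
*If (2) is strictly reversed, some linearized cross-entropy problem with the same $(t_j)$ and $(\gamma_j)$ has a spurious local minimum at which $\operatorname{tr}\nabla^2L\le T$.*

In particular, $r\ge r_\star+\sqrt{Tt_1/\gamma_{r_\star+1}}$ suffices. The proofs for this section are in Appendix B.

## 5 Consequences for Data Selection

Let $J_x$ be the Jacobian of the centered logits of example $x$, and let $p_x$ be its predicted distribution. With $\Omega_x=\operatorname{Diag}(p_x)-p_xp_x^\top$,
$$\nabla^2L(M)=\mathcal G_M+\mathcal R_M,\qquad \mathcal G_M=\sum_x\nu_xJ_x^\top\Omega_xJ_x\succeq0 .$$
The residual $\mathcal R_M$ vanishes for linearized models.

### 5.1 Linearized Models

**Duplication.** Repeating an example can raise $\kappa$ without limit. Its cost in rank is at most $K-1$, however often it is repeated.

**Corollary 5.1.** *Let $L=L_0+L_1$ satisfy Assumption 3.1. Let $L_1$ be a linearized cross-entropy with arbitrary weights, whose Jacobians have rows spanning at most $m$ dimensions. Suppose that, at an SOSP, $L_0$ satisfies Assumption 4.1(a) with constants $\alpha>0$ and $\bar\kappa\alpha$. If (1) holds, and in particular if*
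$$r>m+r_\star\max\{1,\bar\kappa^2/4\},$$
*then the SOSP is a global minimizer. Conversely, suppose (1) is strictly reversed with $m-1\ge0$ in place of $m$. Then for every $\varepsilon>0$, some problem of this form, with upper constant $\bar\kappa\alpha+\varepsilon$, has a spurious local minimum.*

Over-representation and under-coverage thus behave differently, although both raise $\kappa$. One weakly covered direction can already force the full rank $(\kappa-1)^2r_\star/4$ (McRae and Zhang, 2026, Example 2).

**Softmax saturation.** A confident prediction contributes little to the trace in (2). For a given target and gaps, saturation therefore does not increase the rank needed. Bounding the trace by the loss gives a guarantee with no curvature assumption.

**Corollary 5.2.** *Consider any linearized cross-entropy problem with $\|J_x\|_F\le R$. Let $r_0$ be the number of singular values of $\nabla L(M_\star)$ above $\lambda/2$. If*
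$$r\ge r_0+\frac{2R\,L(0)}\lambda,$$
*then every SOSP is a global minimizer.*

The rank required beyond $r_0$ is proportional to the loss of the pretrained model. It has no explicit dependence on $N$, $K$, $n_1$ or $n_2$.

**Subset size.** A small random subset inherits both the low rank of the target and a benign landscape.

**Corollary 5.3.** *Consider a linearized problem with probability weights $\nu$, $\|J_x\|_F\le R$ and $\ell_x(0)\le\lambda\tau$. Suppose its target has $\gamma:=\gamma_{r_\star+1}>0$. Put $\varepsilon_0=\min\{\gamma/4,\ \gamma^2/(16R^2\tau)\}$, and draw*
$$N\ge\big(4+8\log(1/\eta)\big)R^2/\varepsilon_0^2$$
*examples independently from $\nu$. With probability at least $1-\eta$, the sample-average problem has a minimizer of rank at most $r_\star$, and all its SOSPs are global minimizers for every $r\ge r_\star+R\sqrt{\tau/\gamma}$.*

For wide layers, such a subset has LoRA-RIP constant equal to one.

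### 5.2 Nonlinear Models

The certificate of B. Zhang et al. (2026) requires $\mathcal G_M$ to exceed the residual in every direction of rank at most $r+r_\star$. When the gap is positive, the data need only cover the space
$$\mathcal S=\{P_\star BQ_\star^\top:B=B^\top\},$$
where $M_\star=P_\star\Sigma_\star Q_\star^\top$ is a compact SVD. This space has dimension $r_\star(r_\star+1)/2$.

**Theorem 5.4 (Indefinite Hessians).** *Let Assumption 3.1 hold with $r_\star\ge1$, $\gamma:=\gamma_{r_\star+1}>0$ and $\|M_\star\|_*\le\tau$. Suppose that, for some $c>0$ and all $M$ with $\|M\|_*\le\tau$:*

- *$\operatorname{tr}\mathcal G_M\le T$;*
- *$\mathcal G_M[H,H]\ge c\|H\|_F^2$ for $H\in\mathcal S$;*
- *$|\mathcal R_M[H,H]|\le\rho\|H\|_F^2$ whenever $\operatorname{rank}H\le r+r_\star$.*

*If*
$$\rho\le c\,\min\Big\{\frac14,\frac\gamma{48T\tau}\Big\}\qquad\text{and}\qquad r\ge r_\star+2\sqrt{\frac{Tt_1}\gamma},$$
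*then every SOSP with $\|UV^\top\|_*\le\tau$ satisfies $UV^\top=M_\star$.*

Since cross-entropy is nonnegative, this covers the whole sublevel set $\{h\le\lambda\tau\}$. For scale, consider a two-layer network with bounded inputs, bounded first and second activation derivatives, and readout weights of size $n_1^{-1/2}$. It has $T=O(1)$ and $\rho=O(n_1^{-1/2})$. The condition on $\rho$ then holds at large width, provided $c$, $\gamma$ and $1/\tau$ stay bounded below.

## 6 Conclusion

Given bounds on the curvature and the Hessian spectrum, together with the singular values and gaps of the target, LoRA can have a spurious local minimum precisely when a trap exists, up to arbitrarily small slack. The quadratic law in the condition number is the case of a flat spectrum and zero gaps. Spectral decay or a positive gap can lower the threshold substantially. For data selection, the results direct attention to the number of steep directions, the Hessian trace and the gradient gaps.

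## A Appendix Overview

Appendix B proves the results of Section 4, and Appendix C those of Section 5. Appendix D lists limitations. Throughout, we write
$$s=r_\star,\quad M=UV^\top,\quad W=-\nabla L(M),\quad W_\star=-\nabla L(M_\star),\quad E=M-M_\star,\quad D=W_\star-W.$$

## B Detailed Proofs for Section 4

### B.1 Structure of Stationary Points

**Lemma B.1.** *At a first-order stationary point, $U^\top U=V^\top V$, $WV=\lambda U$ and $W^\top U=\lambda V$. Consequently $h(U,V)=F(M)$ and $\langle W,M\rangle=\lambda\|M\|_*$.*

*Proof.* Put $\Delta=U^\top U-V^\top V$. Stationarity reads
$$WV=\lambda U+\mu U\Delta,\qquad W^\top U=\lambda V-\mu V\Delta .$$
Computing $U^\top WV$ from each equation gives $\lambda\Delta+\mu(U^\top U\Delta+\Delta V^\top V)=0$. Its inner product with $\Delta$ is
$$\lambda\|\Delta\|_F^2+\mu\|U\Delta\|_F^2+\mu\|V\Delta\|_F^2=0 .$$
Hence $\Delta=0$. For balanced factors $\|U\|_F^2=\|V\|_F^2=\|M\|_*$, and the remaining claims follow. ∎

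Let $k=r+s$. Choose $k$-dimensional subspaces of $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$ that contain, respectively, the column and row spaces of both $M$ and $M_\star$. A tilde denotes left and right projection onto these subspaces. By Lemma B.1 and the optimality of $M_\star$, there are simultaneous SVDs
$$M=\sum_{i\le k}m_iu_iv_i^\top,\qquad \widetilde W=\sum_{i\le k}w_iu_iv_i^\top,$$
$$M_\star=\sum_{j\le k}t_ju_j^\star v_j^{\star\top},\qquad \widetilde W_\star=\sum_{j\le k}w_j^\star u_j^\star v_j^{\star\top}.$$
All coefficients are nonnegative. We have $w_i=\lambda$ when $m_i>0$, and $w_j^\star=\lambda$ for $j\le s$. Order the $m_i$ and the $w_j^\star$ decreasingly. Projection cannot increase singular values, so $\tilde\gamma_j:=\lambda-w_j^\star\ge\gamma_j$.

The objective is invariant under $(U,V)\mapsto(UO,VO)$ for orthogonal $O$. We may therefore take the $j$-th columns of $U$ and $V$ to be $\sqrt{m_j}\,u_j$ and $\sqrt{m_j}\,v_j$. Call an index $a$ *violating* if $w_a>\lambda$.

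**Lemma B.2 (Second-order bound).** *Suppose an SOSP has a violating index. Then $\operatorname{rank}M=r$. For violating $a$ and $j\le r$, the matrices $B_{aj}=(u_av_j^\top+u_jv_a^\top)/\sqrt2$ are orthonormal, and every $H=\sum c_{aj}B_{aj}$ satisfies*
$$\nabla^2L(M)[H,H]\ge\sum_{a,j}\frac{w_a-\lambda}{m_j}\,c_{aj}^2 .\tag{3}$$
*Under Assumption 4.1(b), the list of ratios $(w_a-\lambda)/m_j$ is dominated.*

*Proof.* Consider directions with $U^\top\dot U=0$ and $V^\top\dot V=0$. The balancing term has zero second derivative along them. With $\dot M=\dot UV^\top+U\dot V^\top$, the second derivative of $h$ is
$$\nabla^2L(M)[\dot M,\dot M]+\lambda\big(\|\dot U\|_F^2+\|\dot V\|_F^2\big)-2\langle W,\dot U\dot V^\top\rangle .\tag{4}$$

Suppose $m_r=0$. Place $u_a$ and $v_a$ in the last columns of $\dot U$ and $\dot V$, and set the other columns to zero. Then $\dot M=0$, and (4) equals $2(\lambda-w_a)<0$. This is impossible at an SOSP, so $\operatorname{rank}M=r$. In particular there are at most $s$ violating indices.

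Now take the $j$-th columns of $\dot U$ and $\dot V$ to be $\sum_ac_{aj}u_a/\sqrt{2m_j}$ and $\sum_ac_{aj}v_a/\sqrt{2m_j}$. Then $\dot M=H$, and the nonnegativity of (4) is exactly (3).

Every such $H$ has rank at most $2s$. Applying Assumption 4.1(b) to the span of the $i$ matrices $B_{aj}$ with the largest ratios shows that the $i$-th largest ratio is at most $\beta_i$. ∎

### B.2 Proof of Sufficiency

Define
$$\mathcal Q=\big\langle\widetilde D-\alpha E,\ E-\widetilde D/\beta\big\rangle .$$

**Lemma B.3 (Reduction to permutations).** *Suppose no trap exists. At an SOSP satisfying Assumption 4.1(b), $\mathcal Q\le0$. If $\mathcal Q=0$, then $\langle W,M_\star\rangle\le\lambda\|M_\star\|_*$.*

*Proof.* Let $\chi(e,d)=(d-\alpha e)(e-d/\beta)$, and put
$$a_{ij}=\langle u_i,u_j^\star\rangle,\qquad b_{ij}=\langle v_i,v_j^\star\rangle,\qquad\omega_{ij}^\pm=(a_{ij}\pm b_{ij})^2/4 .$$
The matrix $\omega=\omega^++\omega^-$ has entries $(a_{ij}^2+b_{ij}^2)/2$, so it is doubly stochastic. Also $\omega^+_{ij}-\omega^-_{ij}=a_{ij}b_{ij}$. Expanding the inner product gives
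$$\mathcal Q=\sum_{i,j}\Big[\omega_{ij}^+\,\chi(m_i-t_j,\ w_j^\star-w_i)+\omega_{ij}^-\,\chi(m_i+t_j,\ -w_j^\star-w_i)\Big].$$
Write $\chi_{ij}=\chi(m_i-t_j,w_j^\star-w_i)$. The triangle inequality in each factor gives $|\chi_{ij}|\le-\chi(m_i+t_j,-w_j^\star-w_i)$. Therefore
$$\mathcal Q\le\sum_{i,j}\omega_{ij}\chi_{ij}.\tag{5}$$

The entries $\chi_{ij}$ are of three kinds.

1. If $m_i>0$, then $\chi_{ij}=-\big(\tilde\gamma_j+\alpha(m_i-t_j)\big)\big(m_i-t_j+\tilde\gamma_j/\beta\big)$. This is nonpositive because $t_j\tilde\gamma_j=0$.
2. If $m_i=0$ and $j>s$, then $\chi_{ij}=-(w_j^\star-w_i)^2/\beta\le0$.
3. If $m_i=0$ and $j\le s$, then $\chi_{ij}\le(g-\alpha t_j)(t_j-g/\beta)$ with $g=(w_i-\lambda)_+$. This bound is nonpositive unless $i$ is violating.

Let $\pi$ be a permutation of $[k]$. If it sends no violating index into $[s]$, then $\sum_i\chi_{i\pi(i)}\le0$.

Suppose instead that $\pi$ sends some violating index into $[s]$, and that $\sum_i\chi_{i\pi(i)}\ge0$. We construct a trap. By Lemma B.2, $m_i>0$ exactly when $i\le r$. Set
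$$A=\{a\le s:\pi^{-1}(a)>r\},\qquad g_a=(w_{\pi^{-1}(a)}-\lambda)_+ .$$
The indices $i\le r$ are sent to all of $[s]\setminus A$ and to $r-s+|A|$ indices above $s$. Relabel the latter, in increasing order, as $s+1,\dots,r+|A|$. Let $\sigma_j$ be the value $m_i$ sent to label $j$.

For these labels above $s$, the original $\tilde\gamma$ is at least $\gamma_j$, and $(\gamma+\alpha\sigma)(\sigma+\gamma/\beta)$ is increasing in $\gamma\ge0$. Dropping the entries of the second kind therefore gives (T2). Condition (T1) follows from Lemma B.2, because deleting entries or adding zeros preserves domination. This is a trap, contrary to the hypothesis. So every permutation that sends a violating index into $[s]$ has a strictly negative sum.

By Birkhoff's theorem, $\omega$ is a convex combination of permutation matrices. Hence (5) gives $\mathcal Q\le0$. If $\mathcal Q=0$, no permutation with positive weight sends a violating index into $[s]$. Then $\omega_{ij}=0$ for violating $i$ and $j\le s$, and
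$$\langle W,M_\star\rangle=\sum_{i,j}w_it_ja_{ij}b_{ij}\le\sum_{i,j}w_it_j\omega_{ij}\le\lambda\|M_\star\|_* .\qquad∎$$

**Proof of Theorem 4.3.** Average the Hessian over the segment from $M_\star$ to $M$, and restrict it to the $k\times k$ block chosen above. The result is a self-adjoint operator $\mathcal H$ with $\widetilde D=\mathcal HE$. Every matrix in the block has rank at most $k$, so the spectrum of $\mathcal H$ lies in $[\alpha,\beta]$. Thus
$$\mathcal Q=\langle(\mathcal H-\alpha I)E,\ (I-\mathcal H/\beta)E\rangle\ge0 .$$
Lemma B.3 now gives $\langle W,M_\star\rangle\le\lambda\|M_\star\|_*$. By Taylor's formula on the segment and Lemma B.1,
$$L(M_\star)\ge L(M)+\langle W,E\rangle+\frac\alpha2\|E\|_F^2\ge L(M)+\lambda\|M\|_*-\lambda\|M_\star\|_*+\frac\alpha2\|E\|_F^2 .$$
That is, $h(U,V)+\frac\alpha2\|E\|_F^2\le F(M_\star)=\min h$. Both conclusions follow. ∎

**Proof of Corollary 4.5.** Each adapter is an SOSP when the others are frozen, and each layer of the target satisfies its own subgradient condition. Lemmas B.1–B.3 use nothing else, so they give $\mathcal Q_\ell\le0$ in every layer $\ell$. The averaged Hessian on the product of the blocks gives $\sum_\ell\mathcal Q_\ell\ge0$. Hence every $\mathcal Q_\ell$ vanishes, and the Taylor argument applies to the joint segment. ∎

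### B.3 Proof of Necessity

We first show that cross-entropy can reproduce any positive one-dimensional curvature profile.

**Lemma B.4.** *Let $I=[x_0,x_1]$, possibly a single point. Let $\phi\in C^2(\mathbb R)$ have $\phi''>0$ on $I$, and let $\eta>0$. There is a finite sum*
$$f(x)=\sum_l\nu_l\log(1+e^{a_lx+b_l}),\qquad\nu_l>0,$$
*with $f'=\phi'$ at $x_0$ and $x_1$, and $|f''-\phi''|\le\eta$ on $I$.*

*Proof.* Extend $\phi''|_I$ to a nonnegative continuous function with compact support. The second derivative of $\delta\log(1+e^{(x-y)/\delta})$ is the logistic density with center $y$ and scale $\delta$. Convolve the extension with this density for small $\delta$, and take a Riemann sum. This gives $f_0$ of the required form with $f_0''$ as close to $\phi''$ on $I$ as we wish.

Add $\xi^{-3/2}\log(2\cosh\xi x)$, whose first two derivatives tend to zero on $I$ as $\xi\to0$. Then multiply by a constant $c$, close to one, so that the increment of the derivative over $I$ equals that of $\phi'$. If $I$ is a point, take $c=1$.

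It remains to add a linear term $bx$, where $b$ stays bounded as $\xi\to0$. With $\nu=c\,\xi^{-3/2}$ and $\nu_\pm=(\nu\pm b/\xi)/2$,
$$\nu\log(2\cosh\xi x)+bx=\nu_+\log(1+e^{2\xi x})+\nu_-\log(1+e^{-2\xi x}).$$
Both weights are positive for small $\xi$. ∎

**Proof of Theorem 4.4.**

*Step 1: make the trap strict.* The set $J$ contains an index above $s$. Shrink $\sigma_j$ slightly for all such indices. This strictly lowers the right side of (T2), unless $\alpha=0$ and $\gamma_j=0$ throughout $J$. In that case the right side is zero, and scaling $g$ down makes the left side positive.

We may thus assume that (T2) is strict and that the $i$-th largest ratio is below $\beta_i+\varepsilon$. By continuity, (T2) remains strict when $\alpha$ is replaced by some $\alpha'$ with $\alpha<\alpha'<\min\{\beta,\alpha+\varepsilon\}$. For the pair $(a,j)$ with the $i$-th largest ratio, choose
$$\max\{\alpha',\,g_a/\sigma_j\}<b_{aj}<\beta_i+\varepsilon .$$

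*Step 2: prescribe the two points and their gradients.* Define rectangular diagonal matrices as follows. Let $M_\star=\operatorname{diag}(t_j)$ and $W_\star=\operatorname{diag}(\lambda-\gamma_j)$. Let $M$ have entries $\sigma_j$ on $J$ and zero elsewhere. Let $W$ have entries
$$w_a=\lambda+g_a\ \ (a\in A),\qquad w_j=\lambda\ \ (j\in J),\qquad w_i=\lambda-\gamma_i\ \ \text{otherwise}.$$
The strict form of (T2) says that $\langle D-\alpha'E,\ E-D/\beta\rangle>0$. Put
$$d=\|D-\alpha'E\|_F>0,\qquad B_0=(D-\alpha'E)/d,\qquad e=\langle B_0,E\rangle .$$
The inequality becomes $(1-\alpha'/\beta)\,e>d/\beta$. Hence $e>0$ and $\alpha'<\alpha'+d/e<\beta$.

*Step 3: construct the loss.* For $a\in A$ and $j\in J$, let $B_{aj}$ have entries $1/\sqrt2$ in positions $(a,j)$ and $(j,a)$, and zero elsewhere. Extend $B_0$ and the $B_{aj}$ to an orthonormal basis of $\mathbb R^{n_1\times n_2}$. For each basis element $B$, let $I_B$ be the interval between $\langle B,M_\star\rangle$ and $\langle B,M\rangle$. Choose $\phi_B$ with $\phi_B'(\langle B,M\rangle)=-\langle B,W\rangle$ and with the following second derivative.

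- For $B=B_{aj}$, take $\phi_B''=b_{aj}$.
- For $B=B_0$, take $\phi_B''$ continuous with values in $[\alpha',\beta)$, equal to $\alpha'$ at $\langle B_0,M\rangle$, and with mean $\alpha'+d/e$ over $I_B$.
- For all other $B$, take $\phi_B''=\alpha'$.

Since $D=\alpha'E+dB_0$ and $E$ is orthogonal to every $B_{aj}$, we get $\phi_B'(\langle B,M_\star\rangle)=-\langle B,W_\star\rangle$ for all $B$.

Apply Lemma B.4 to each $\phi_B$ with a small $\eta$, and let $L=\sum_Bf_B(\langle B,\cdot\rangle)$. This is a weighted binary cross-entropy with affine logits. Its gradients at $M$ and $M_\star$ are $-W$ and $-W_\star$.

Its Hessian is diagonal in the chosen basis. Along the segment, the eigenvalues lie in $(\alpha,\beta+\varepsilon)$. At $M$, the $i$-th largest is below $\beta_i+\varepsilon$, and the eigenvalue $h_{aj}$ belonging to $B_{aj}$ exceeds $g_a/\sigma_j$.

The loss is convex and $W_\star\in\lambda\,\partial\|M_\star\|_*$, so $M_\star$ minimizes $F$. We have $M\ne M_\star$ because $A$ is nonempty. Strict convexity along the segment then gives $F(M)>F(M_\star)$.

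*Step 4: verify local minimality.* Index the columns of $U$ and $V$ by $J$, and let column $j$ of each be $\sqrt{\sigma_j}$ times the $j$-th coordinate vector. This point is balanced and stationary. The balancing term is nonnegative and vanishes here, so it suffices to treat $\mu=0$. Formula (4) then holds in every direction.

For $i\le n$, let $y_i$ and $z_i$ be the half-sum and half-difference of the $i$-th rows of $\dot U$ and $\dot V$. Let $\varrho$ be the total squared norm of any rows beyond the $n$-th. Then (4) equals
$$\nabla^2L(M)[\dot M,\dot M]+2\sum_{i\le n}\Big[(\lambda-w_i)\|y_i\|^2+(\lambda+w_i)\|z_i\|^2\Big]+\lambda\varrho .$$
The only negative terms are $-2g_a\|y_a\|^2$ for $a\in A$. Since $\langle B_{aj},\dot M\rangle=\sqrt{2\sigma_j}\,y_{aj}$, they combine with the $B_{aj}$ components of the first term to give
$$2\sum_{a,j}(h_{aj}\sigma_j-g_a)\,y_{aj}^2,$$
in which every coefficient is positive. So the Hessian of $h$ is positive semidefinite.

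A null direction has $\varrho=0$, all $z_i=0$, and $\dot M=0$. On the first $n$ rows this means $\dot U=\dot V$ and $\dot UU^\top+U\dot U^\top=0$. As $U$ has full column rank, $(\dot U,\dot V)=(U\Xi,V\Xi)$ with $\Xi$ skew-symmetric.

The Hessian is therefore positive definite on the normal space of the orbit $\{(UO,VO)\}$. Every nearby point is a rotation of a nearby point of this normal slice, and $h$ is invariant under rotations. Hence $(U,V)$ is a local minimum. It is spurious because $h(U,V)=F(M)>F(M_\star)=\min h$. ∎

### B.4 Proofs of the Explicit Thresholds

**Proof of Corollary 4.6.** For $g\ge0$,
$$\max_t\,(g-\alpha t)(t-g/\beta)=\frac{(1-\alpha/\beta)^2g^2}{4\alpha},$$
and the maximum is attained at $t=g(1/\alpha+1/\beta)/2$. The right side of (T2) is at least $\alpha\sum_{j\in J,\,j>s}\sigma_j^2$, a sum of $r-s+|A|$ terms. A trap therefore forces $(1-\alpha/\beta)\Phi\ge2\alpha$.

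Conversely, take $(q,g,\sigma)$ as in the definition of $\Phi$ with $(1-\alpha/\beta)\|g\|_2>2\alpha\|\sigma\|_2$. Let all gaps vanish, and let $A$ be the last $q$ indices of $[s]$. On $A$, use the maximizing values $t_a$, with a small positive value when $g_a=0$. For the other $j\le s$, take $\sigma_j=t_j$ so large that these are the largest singular values and the new ratios are at most $\alpha$. This is a trap.

For the four cases, put $p=r-s+q$. Sort $g$ decreasingly and $\sigma$ increasingly. At least $a\cdot j$ ratios are as large as $g_a/\sigma_j$, so
$$g_a/\sigma_j\le\beta_{a\cdot j}.\tag{6}$$

*Item 1.* Here $\|g\|_2^2/\|\sigma\|_2^2\le\beta^2q/p\le\beta^2s/r$. Constant vectors with $q=s$ attain equality.

*Item 2.* For $q=1$, (6) is equivalent to domination. Hence $\Phi^{-2}=\sum_{j\le r}\beta_j^{-2}$.

*Item 3.* Let $\bar\beta=\bar\kappa\alpha$ and $d_a=g_a^2-g_{a+1}^2\ge0$, with $g_{q+1}=0$. By (6) and telescoping,
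$$\bar\beta^2\sigma_j^2\ge\sum_ad_a\,\mathbf 1\{j>\lfloor m/a\rfloor\}.$$
Summing over $j$ and using $p\ge r-s+a$ gives
$$\bar\beta^2\|\sigma\|_2^2\ge\sum_ad_a\big(r-s+a-\lfloor m/a\rfloor\big)_+ .$$
Since $\|g\|_2^2=\sum_aa\,d_a$, we obtain
$$\Phi^2\le\bar\beta^2\max_{q\le s}\frac q{(r-s+q-\lfloor m/q\rfloor)_+}.$$
For equality, take $g=(1,\dots,1)$, let $\min\{p,\lfloor m/q\rfloor\}$ entries of $\sigma$ tend to zero, and set the others to $1/\bar\beta$. The condition $\Phi<2\alpha$ is then (1).

*Item 4.* At least $p/2$ indices satisfy $j\ge p/2$. Applying (6) to them gives
$$g_a^2\le\frac{2\alpha^2}p\Big(1+\kappa\,(ap/2)^{-\theta}\Big)^2\|\sigma\|_2^2 .$$
Use $(1+x)^2\le\frac32+3x^2$ and sum over $a\le q\le p$. As $p\ge r-s+1$,
$$\Phi^2\le\alpha^2\Big(3+6\cdot4^\theta\zeta(2\theta)\,\kappa^2\,(r-s+1)^{-1-2\theta}\Big).$$
This proves the sufficient condition. For the other direction, take $q=1$, $g=1$ and $\sigma_j=1/\beta_j$. This gives $\Phi^2\ge\alpha^2\kappa^2(r-s+1)^{-1-2\theta}$, and the claim follows from $1-\alpha/\beta\ge1/2$. ∎

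**Proof of Corollary 4.7.** Take $\alpha=0$ and $\beta=\infty$, and let the $\beta_i$ be the eigenvalues of $\nabla^2L(M)$. A trap would satisfy
$$\Big(\sum_ag_a\Big)\sum_{j\in J}\frac1{\sigma_j}\le T,\qquad\sum_{j\in J}\gamma_j\sigma_j\le t_1\sum_ag_a .$$
By Cauchy–Schwarz, $\big(\sum_{j\in J}\sqrt{\gamma_j}\big)^2\le Tt_1$. The gaps vanish on $A$, and $A\cup J\supseteq[r+1]$, so this contradicts (2). Theorem 4.3 applies.

Now suppose (2) is strictly reversed. Take $A=\{1\}$ and $g_1=1$. For small $\eta>0$, the sum $S=\sum_{j\in J}\sqrt{\gamma_j+\eta}$ satisfies $S^2<Tt_1$. Choose $c$ with $S/T<c<t_1/S$, and set $\sigma_j=c/\sqrt{\gamma_j+\eta}$. Then
$$\sum_{j\in J}\gamma_j\sigma_j<t_1,\qquad\sum_{j\in J}1/\sigma_j<T .$$
This is a trap for the spectrum consisting of the numbers $1/\sigma_j$ followed by zeros. Apply Theorem 4.4 with $\varepsilon$ small enough to keep the trace below $T$. ∎

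## C Additional Proofs for Section 5

**Proof of Corollary 5.1.** Since $L_1$ is convex, $L$ satisfies Assumption 4.1(a) with constants $\alpha$ and $\infty$. Every linear space of dimension above $m$ contains a nonzero direction in the kernel of $\nabla^2L_1(M)$. So part (b) holds with $\beta_i=\bar\kappa\alpha$ for $i>m$. Corollary 4.6 and Theorem 4.3 give the first claim.

For the converse, run the construction of Theorem 4.4 with $m-1$ infinite entries in the spectrum. The curvature can reach $\bar\kappa\alpha+\varepsilon$ only along $B_0$ and at most $m-1$ of the $B_{aj}$. For these directions, split $\phi_B$ into $\alpha''x^2/2$ and a remainder, where $\alpha<\alpha''<\alpha'$. Apply Lemma B.4 to both parts. The remainders form $L_1$, and all other terms form $L_0$. ∎

**Proof of Corollary 5.2.** A minimizer exists because $F$ is coercive, and its rank is at most $r_0\le r$. If $M_\star=0$, no trap exists and Theorem 4.3 applies. Otherwise, $F(M_\star)\le F(0)$ gives $t_1\le L(0)/\lambda$.

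At a stationary point, convexity and Lemma B.1 give $L(0)\ge L(M)+\langle W,M\rangle\ge L(M)$. Moreover,
$$\|\Omega_x\|_{\rm op}\le1-\|p_x\|_2^2\le2(1-p_{x,y_x})\le2\ell_x(M).$$
So we may take $T=2R^2L(0)$. The left side of (2) is at least $(r+1-r_0)\sqrt{\lambda/2}$, and the right side is at most $RL(0)\sqrt{2/\lambda}$. The rank assumption gives (2). ∎

**Proof of Corollary 5.3.** Let $\widehat L$ be the sample loss, and let $\widehat M$ minimize $\widehat L+\lambda\|\cdot\|_*$. Both $\widehat M$ and $M_\star$ have nuclear norm at most $\tau$. Since $\|\Omega_x\|_{\rm op}\le1/2$, the Hessian of $\widehat L$ has trace and norm at most $R^2/2$ everywhere.

Put $\epsilon=\|\nabla\widehat L(M_\star)-\nabla L(M_\star)\|_F$. Each example has gradient norm at most $\sqrt2R$, so $\mathbb E\epsilon\le R\sqrt{2/N}$. By McDiarmid's inequality, with probability at least $1-\eta$,
$$\epsilon\le\frac R{\sqrt N}\Big(\sqrt2+2\sqrt{\log(1/\eta)}\Big)\le\varepsilon_0 .$$

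Monotonicity of $\partial\|\cdot\|_*$ gives $\langle\nabla\widehat L(\widehat M)-\nabla L(M_\star),\ \widehat M-M_\star\rangle\le0$. Combining this with the co-coercivity of $\nabla\widehat L$,
$$\|\nabla\widehat L(\widehat M)-\nabla\widehat L(M_\star)\|_F^2\le\frac{R^2}2\big\langle\nabla\widehat L(\widehat M)-\nabla\widehat L(M_\star),\ \widehat M-M_\star\big\rangle\le R^2\epsilon\tau .$$
Therefore $\|\nabla\widehat L(\widehat M)-\nabla L(M_\star)\|_F\le\epsilon+R\sqrt{\epsilon\tau}\le\gamma/2$.

By Weyl's inequality, the sample gaps are at least $\gamma/2$ for $j>r_\star$. In particular $\operatorname{rank}\widehat M\le r_\star$. If $\widehat M=0$, no trap exists. Otherwise (2) holds for the sample, because $(r+1-r_\star)^2\gamma/2>R^2\tau/2$. ∎

**Proof of Theorem 5.4.** Let $\mathcal B=\lambda\|M\|_*-\langle W_\star,M\rangle\ge0$. We show that $\mathcal B=0$.

*Step 1: $\mathcal B$ controls the error outside $\mathcal S$.* Put
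$$X=\begin{bmatrix}U\\V\end{bmatrix},\qquad S_\star=\begin{bmatrix}\lambda I&-W_\star\\-W_\star^\top&\lambda I\end{bmatrix}.$$
By Lemma B.1, $\langle S_\star,XX^\top\rangle=2\mathcal B$. The kernel of $S_\star$ is spanned by the $s$ columns of $(P_\star;Q_\star)$, and its other eigenvalues are at least $\gamma$.

Split $X=X_\parallel+X_\perp$ along this kernel and its orthogonal complement. The squared singular values of $X$ are $2m_j$, so the Eckart–Young theorem gives
$$\mathcal B\ge\frac\gamma2\|X_\perp\|_F^2\ge\gamma\sum_{j=s+1}^rm_j .\tag{7}$$
Write $E=E_1+E_2$, where
$$E_1=U_\parallel V_\parallel^\top-M_\star\in\mathcal S,\qquad E_2=U_\perp V^\top+U_\parallel V_\perp^\top .$$
Both $\|V\|_{\rm op}^2$ and $\|U_\parallel\|_{\rm op}^2=\|X_\parallel\|_{\rm op}^2/2$ are at most $\tau$. Hence
$$\|E_2\|_F^2\le2\tau\|X_\perp\|_F^2\le4\tau\mathcal B/\gamma .\tag{8}$$

*Step 2: absorb the negative curvature.* Let $\bar{\mathcal G}$ be the average of $\mathcal G$ over the segment, which lies in the nuclear-norm ball. Then $\bar{\mathcal G}[E,E]$ is nonnegative and is at least $\frac c2\|E_1\|_F^2-T\|E_2\|_F^2$. Using $4\rho/c\le1$, $c\le T$ and (8),
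$$\langle D,E\rangle\ge\frac{4\rho}c\Big(\frac c2\|E_1\|_F^2-T\|E_2\|_F^2\Big)-2\rho\|E_1\|_F^2-2\rho\|E_2\|_F^2\ge-\frac{6\rho T}c\|E_2\|_F^2\ge-\frac{\mathcal B}2 .$$
Let $g_1\ge g_2\ge\cdots$ be the values $w_a-\lambda$ at the violating indices, and put $\Gamma=\sum_at_ag_a$. Von Neumann's trace inequality gives
$$\langle D,E\rangle=-\mathcal B+\langle W,M_\star\rangle-\lambda\|M_\star\|_*\le-\mathcal B+\Gamma .\tag{9}$$
Thus $\mathcal B\le2\Gamma$.

*Step 3: use second-order stationarity.* Suppose $\Gamma>0$, and let $p=r-s\ge1$. By (3),
$$g_a/m_j\le\mathcal G_M[B_{aj},B_{aj}]+\rho .$$
Multiply by $t_a$, and sum over violating $a$ and $s<j\le r$. The $B_{aj}$ are orthonormal, so
$$\Gamma\sum_{j=s+1}^r\frac1{m_j}\le t_1T+\rho\tau p .$$
Combining this with (7), $\mathcal B\le2\Gamma$ and Cauchy–Schwarz,
$$p^2\le\Big(\sum_{j=s+1}^rm_j\Big)\Big(\sum_{j=s+1}^r\frac1{m_j}\Big)\le\frac{2t_1T}\gamma+\frac{2\rho\tau p}\gamma\le\frac{p^2}2+\frac p{24},$$
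which is impossible.

Hence $\Gamma=0$ and $\mathcal B=0$. By (8), $E\in\mathcal S$. Finally, (9) gives $0\ge\langle D,E\rangle\ge(c-\rho)\|E\|_F^2$, so $M=M_\star$. ∎

## D Limitations

The criterion is exact over the class of problems with given spectral data. The counterexamples choose the Hessian eigenvectors and the labels, so a particular dataset may be benign at a lower rank. The gaps and singular values belong to the target, and they change when the data are reweighted.

Theorem 5.4 requires a small residual, and we do not claim that it is sharp. All results assume positive weight decay and concern exact stationary points. We give no convergence rates and report no experiments.
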